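# Surrogate Data Without a Validation Sample: Affine Identification and Minimax Rates in the Normal Functional Regression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conditional distribution function (*cond-cdf*) of a scalar response given a functional covariate when the response is never observed. Only a surrogate is available, drawn from the response by an unknown mechanism that does not depend on the covariate. Suppose that this mechanism is complete (injective on measures), that the regression function takes a non-discrete distribution of values, and that the regression error is independent of the covariate with an entire family of translates, as for normal errors. We prove that the regression function is then identified up to an affine map. This can fail for Cauchy, logistic or Laplace errors.

For homoscedastic normal errors, a Hölder regression function, and known bounds on ill-posedness and small ball probabilities, we find the minimax rate for the *cond-cdf* in standard units, uniformly on a compact connected set of curves. With polynomial ill-posedness and a covariate such as Brownian motion, this rate is within a factor $\log\log N$ of the best rate possible when all $N$ responses are observed.

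**Keywords:** Functional data; Conditional distribution function; Surrogate data; Nonclassical measurement error; Identification; Minimax rate

**MSC 2020 No.:** 62G05, 62G20, 62R10, 30D20

## 1. Introduction

When a response $Y$ is expensive to measure, a surrogate $\widetilde Y$ is often recorded instead. The relation between the two is unknown, and it is usually learned from a validation sample in which both are measured (Pepe (1992), Wang (2006)). For a functional covariate $X$, Ibrahim et al. (2020) estimate the regression function in this way, and Metmous et al. (2021) estimate the *cond-cdf* and its quantiles. Xia and Wainwright (2024) and Su et al. (2026) give recent risk bounds for related procedures. All these bounds need the validation size to grow.

Metmous et al. (2021) measure their estimator against the one that sees every response, in a simulated regression model with normal errors. This raises two questions. What is the validation sample really needed for in such a model? How close can the surrogates come to the complete data?

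Without validation, the known results restrict either the regression function or the surrogate. Abrevaya and Hausman (1999) treat a linear index. Breunig and Martin (2021), the closest work to ours, assume that $\mathbb E[\widetilde Y|Y]$ is monotone and leave the error law free. They identify a nonparametric regression function up to an increasing transformation, and reach location and scale under additive separability. In transformation models, $\widetilde Y$ is a deterministic function of $Y$ (Chiappori et al. (2015)). Additive noise is treated by Khemakhem et al. (2020) and Gassiat et al. (2022). For general noise, Hu and Schennach (2008) and Zheng et al. (2025) use three conditionally independent measurements.

We use one surrogate and assume no monotonicity, additivity or index structure. Instead we assume that the surrogate is complete and that the error law is very smooth. Our results are the following.

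1. If the conditional laws belong to an entire one-parameter family, which may itself be unknown, a non-discrete regression function is identified up to an affine map (Theorem 4.1). For symmetric stable errors, this holds for all complete surrogates exactly when the index exceeds one (Theorem 4.2).
2. For normal errors and surrogates less ill-posed than normal deconvolution, the whole *cond-cdf* is identified up to the units of $Y$. The variance may be constant, or may vary so that the conditional mean and variance have a joint density (Theorem 4.3).
3. In the homoscedastic normal model, under (A3)–(A5) below, we obtain the minimax uniform rate in standard units (Theorems 4.4 and 4.5). For polynomial ill-posedness and Brownian-type small ball probabilities, losing every response costs at most a factor $\log\log N$ (Corollary 4.1).

The key to the first result, Lemma 4.1, is close to the theory of common right factors of entire functions (Eremenko and Rubel (1996)). The separation of a normal component from a less smooth one, at a logarithmic rate, is known in additive models (Butucea and Matias (2005)). Their Fourier factorization is not available here, and our upper bound counts real zeros instead.

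Section 2 gives the model and the estimator, and Section 3 the assumptions. Section 4 contains the results and proofs, and Section 5 gives examples.

## 2. Model and Estimator of the Conditional Distribution Function

### 2.1. The model

Let $X$ take values in a semi-metric space $(\mathcal F,d)$, where $d$ is symmetric and satisfies the triangle inequality. Closed balls are written $B(x,h)$. We observe $N$ independent copies $(X_i,\widetilde Y_i)$ of $(X,\widetilde Y)$, where
$$\mathcal L(Y\,|\,X=x)=P_{m(x)},\qquad \mathcal L(\widetilde Y\,|\,X,Y)=T(\cdot\,|\,Y).$$
Here $m$ is an unknown real function and $T$ is an unknown Markov kernel on $\mathbb R$. In the regression model $Y=m(X)+\varepsilon$, with $\varepsilon$ independent of $X$, $P_\mu$ is the law of $\mu+\varepsilon$.

For a finite complex measure $\lambda$, put $T\lambda=\int T(\cdot|y)\lambda(dy)$, and let $p(\mu)=TP_\mu$. A *specification* consists of the conditional laws of $Y$ and the kernel $T$. Two specifications, the second marked by stars, are *equivalent* if they give the same law to $(X,\widetilde Y)$.

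An affine change of $Y$ can always be absorbed into $T$. For estimation in the normal model we therefore fix two reference curves $x_0,x_1$ and use *standard units*: $\operatorname{Var}\varepsilon=1$, $m(x_0)=0$ and $m(x_1)>0$. The *cond-cdf* is then $F^x(y)=\Phi(y-m(x))$.

### 2.2. Estimation of the *cond-cdf* without validation data

For $\psi:\mathbb R\to\mathbb C$, let $\|\psi\|$ be the larger of its supremum norm and its Lipschitz constant, and put
$$\beta(P,Q)=\sup_{\|\psi\|\le1}\Big|\int\psi\,d(P-Q)\Big|.$$

With $S_{\mathcal F}$, $L$, $A$ and $\gamma$ as in Section 3, set $h=(2L/\log N)^{1/\gamma}$. Let $\xi_1,\dots,\xi_D$ be a maximal subset of $S_{\mathcal F}$ with mutual distances greater than $2h$. Let $\widehat P_j$ be the empirical law of those $\widetilde Y_i$ for which $X_i\in B(\xi_j,h)$, or $\delta_0$ if there are none.

A *candidate* is a pair $(m,T)$ satisfying (A4) and (A5), together with probability measures $\lambda_j$ supported within $Lh^A$ of $m(\xi_j)$. Choose a candidate that minimizes, to within $1/N$,
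$$\max_{j\le D}\ \beta\Big(\widehat P_j,\int p(\mu)\,\lambda_j(d\mu)\Big).$$
The fitted vectors lie in a separable metric space. We can therefore take the first suitable member of a fixed countable family, which is a measurable choice. If $\widehat m$ is its regression function, our estimator is
$$\widehat F^x(y)=\Phi(y-\widehat m(x)).$$

## 3. Assumptions

Fix $L\ge1$, $0<A\le1$ and $\gamma>0$. Let $S_{\mathcal F}\subset\mathcal F$ be compact and connected, and let it contain $x_0,x_1$ with $d(x_0,x_1)>0$. Let $\Lambda$ be nondecreasing on $[0,\infty)$, with $\Lambda(t)/t^2$ nonincreasing and $\Lambda(t)\ge5\log(1+t)$. Positive constants $c,C$ depend only on these objects and may change from line to line.

**(A1)** The family $(P_\mu)$ is *entire*: it extends to pairwise distinct complex measures $P_z$, $z\in\mathbb C$, such that $z\mapsto\int g\,dP_z$ is entire for every bounded Borel $g$.

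**(A2)** The surrogate is *complete*: $T\lambda=0$ implies $\lambda=0$.

**(A3)** $\mathbb P(X\in B(x,r))\ge\exp(-Lr^{-\gamma})$ for $x\in S_{\mathcal F}$ and $0<r\le1$.

**(A4)** $P_\mu=\mathcal N(\mu,1)$, $|m|\le L$ on $S_{\mathcal F}$, and
$$|m(x)-m(x')|\le L\,d(x,x')^A\ \text{ on }\mathcal F,\qquad m(x_0)=0,\qquad m(x_1)\ge1/L.$$

**(A5)** $\int|s|\,T(ds|y)\le L(1+y^2)$, and there are jointly measurable functions $\psi_t(s)$ such that, for all real $t$ and $y$,
$$\int\psi_t(s)\,T(ds|y)=e^{ity},\qquad\|\psi_t\|\le Le^{\Lambda(|t|)}.\tag{1}$$

**Remark 3.1.**

The normal location family satisfies (A1). Its extension $\mathcal N(z,1)$ has density $(2\pi)^{-1/2}e^{-(y-z)^2/2}$ and total variation norm $e^{(\operatorname{Im}z)^2/2}$.

Symmetric stable errors of index $s>1$ also satisfy (A1). Indeed, $z\mapsto e^{itz-|t|^s}$ is entire with values in the Sobolev space $H^1$, which the Fourier transform maps continuously into $L^1$. Adding an arbitrary independent variable to such an error preserves (A1). The Poisson family, indexed by its mean, is entire as well.

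Assumption (A5) is a quantitative form of (A2), and $\Lambda$ measures the ill-posedness.

## 4. Results

### 4.1. Identification

**Theorem 4.1.**

Let two equivalent specifications satisfy (A1) and (A2), possibly with different families. If the law of $m(X)$ is not concentrated on a countable set, then $m^*(X)=a\,m(X)+b$ almost surely, for some real $a\ne0$ and $b$.

**Proof:**

The maps $p$ and $p^*$ extend to $\mathbb C$. They are injective, and their values on each Borel set are entire functions. Since $p(m(X))=p^*(m^*(X))$ almost surely, Lemma 4.1 below gives $p^*=p\circ H$ with $H$ affine and nonconstant. Injectivity of $p$ gives $m(X)=H(m^*(X))$. The coefficients of $H$ are real because it maps two distinct real points to real points. ■

**Auxiliary result**

A *curve* is a family $p=(p_j)$ of entire functions. It is *simple* if only countably many pairs $z\ne z'$ satisfy $p(z)=p(z')$.

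**Lemma 4.1.**

Let $p$ be a simple curve and $q$ a nonconstant curve. If $\mathcal Z=\{(z,w):p(z)=q(w)\}$ is uncountable, then $q=p\circ H$ for an entire function $H$. If $q$ is also simple, then $H$ is affine.

**Proof:**

The set $\mathcal Z$ is a proper, non-discrete analytic subset of $\mathbb C^2$. It therefore has an irreducible component $\Gamma$ of dimension one, which is closed. By normalization (Chirka (1989)), there are a connected Riemann surface $\Sigma$ and a holomorphic surjection $(\pi_1,\pi_2):\Sigma\to\Gamma$ whose fibres are finite and, with countably many exceptions, single points. Neither $\pi_1$ nor $\pi_2$ is constant, since neither curve is constant on an open set.

Suppose that $\pi_2$ is not injective. By the open mapping theorem, uncountably many $\sigma$ have a partner $\sigma'\ne\sigma$ with $\pi_2(\sigma')=\pi_2(\sigma)$, and hence $p(\pi_1(\sigma))=p(\pi_1(\sigma'))$. For all but countably many of them, $\pi_1(\sigma)\ne\pi_1(\sigma')$. As $\pi_1$ has countable fibres, this contradicts the simplicity of $p$.

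Thus $\Gamma=\{(H(w),w):w\in\Omega\}$, with $H$ holomorphic on a domain $\Omega$. Suppose that $\Omega$ has a boundary point $w_0\in\mathbb C$. Since $\Gamma$ is closed, $|H|\to\infty$ at every such point. Near $w_0$, the function equal to $1/H$ on $\Omega$ and to $0$ elsewhere is therefore continuous, and it is holomorphic off its zero set. Radó's theorem (Rudin (1987), Chapter 12) states that such a function is holomorphic.

Hence $H$ has a pole at $w_0$, and near $w_0$ it takes every sufficiently large value. Each $q_j=p_j\circ H$ is bounded near $w_0$, so each $p_j$ is bounded and thus constant. This contradiction proves that $\Omega=\mathbb C$.

If $q$ is simple, the open mapping theorem shows that $H$ is injective. An injective entire function is affine. ■

Assumption (A1) cannot be replaced by analyticity in a strip. The next result covers Cauchy, logistic and Laplace errors, and all symmetric stable errors of index at most one.

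**Theorem 4.2.**

In the regression model, suppose that the characteristic function of $\varepsilon$ satisfies $|\varphi(t)|\ge c_0e^{-a|t|}$ for some $a,c_0>0$. Let $\theta(\mu)=\mu+u(\mu)$, where $u$ is any real trigonometric polynomial of period $2\pi$ with $|u'|\le1/2$ on $|\operatorname{Im}z|\le4a$. Then there are complete kernels $T,T^*$ such that $TP_\mu=T^*P_{\theta(\mu)}$ for all real $\mu$. In particular, $m$ and $\theta\circ m$ cannot be distinguished.

**Proof:**

For $|\operatorname{Im}w|<2a$, the map $z\mapsto w-u(z)$ is a contraction of the strip $|\operatorname{Im}z|\le4a$. So $\theta^{-1}(w)-w$ is holomorphic and periodic on $|\operatorname{Im}w|<2a$.

For $H\in\{\mathrm{id},\theta,\theta^{-1}\}$ and rational $t$, it follows that $e^{it(H(\mu)-\mu)}=\sum_kc_ke^{ik\mu}$ with $c_k=O(e^{-3a|k|/2})$. The function
$$g_{H,t}(y)=\sum_kc_k\,\frac{e^{i(t+k)y}}{\varphi(t+k)}$$
is therefore bounded, and $\int g_{H,t}\,dP_\mu=e^{itH(\mu)}$.

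Each pair $(g,g^*)$ of the form $(g_{\theta,t},g_{\mathrm{id},t})$ or $(g_{\mathrm{id},t},g_{\theta^{-1},t})$ satisfies $\int g\,dP_\mu=\int g^*dP_{\theta(\mu)}$. Take real and imaginary parts, scale each pair to be bounded by one, and list the results as $(g_j,g_j^*)$, $j\ge1$. Put
$$T(\{\pm j\}|y)=2^{-j-1}(1\pm g_j(y)),\qquad T^*(\{\pm j\}|y)=2^{-j-1}(1\pm g^*_j(y)).$$
The stated identity holds. If $T\lambda=0$ or $T^*\lambda=0$, the Fourier transform of $\lambda$ vanishes at all rational points, so $\lambda=0$. ■

In the normal case we can identify more than the mean.

**Theorem 4.3.**

Let two equivalent specifications satisfy (A2) and have conditional laws $\mathcal N(m(x),v(x))$ and $\mathcal N(m^*(x),v^*(x))$, with $v,v^*>0$. Assume one of the following:

(i) $v$ and $v^*$ are constants, and the law of $m(X)$ is not concentrated on a countable set;

(ii) $(m(X),v(X))$ has a Lebesgue density.

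Then, after an affine change of $Y^*$, we have $m^*=m$ and $v^*=v+v_0$ almost surely, for a constant $v_0$. If both kernels satisfy the identity in (1) with $\log\sup|\psi_t|=o(t^2)$, then $v_0=0$, so the two *cond-cdfs* coincide.

**Proof:**

We first show that, after an affine change of $Y^*$,
$$T\mathcal N(\mu,v)=T^*\mathcal N(\mu,v+v_0)\quad\text{for all real }\mu.\tag{2}$$
In case (i) this is contained in the proof of Theorem 4.1.

In case (ii), consider the real analytic set of all $(\mu,v,\nu,u)$ with $T\mathcal N(\mu,v)=T^*\mathcal N(\nu,u)$. Like every real analytic set, it is a countable union of smooth manifolds. Its projection on $(\mu,v)$ has positive measure, so by Sard's theorem the projection is a submersion at some point of one of these manifolds. We may thus take $\nu$ and $u$ to be smooth functions of $(\mu,v)$ on an open rectangle.

The operator $\partial_v-\frac12\partial_\mu^2$ annihilates $T\mathcal N(\mu,v)$. By completeness of $T^*$, it annihilates $\mathcal N(\nu,u)$. Taking Fourier transforms gives, for all $t$,
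$$2it\nu_v-t^2u_v=\big(it\nu_\mu-\tfrac12t^2u_\mu\big)^2+it\nu_{\mu\mu}-\tfrac12t^2u_{\mu\mu}.$$
Hence $u_\mu=0$, $u_v=\nu_\mu^2$ and $2\nu_v=\nu_{\mu\mu}$. The first two relations give $\nu_{\mu\mu}=0$, and the third then gives $\nu_v=0$. So $\nu=a\mu+b$ and $u=a^2v+\text{const}$, with $a\ne0$ by completeness of $T$. Changing units and continuing analytically gives (2) for all $v>\max(0,-v_0)$.

Relation (2) is symmetric in the two specifications, so we may assume $v_0\ge0$. Completeness of $T^*$ then gives the first claim.

For the second, let $g(y)=\int\psi_t(s)\,T^*(ds|y)$, where $\psi_t$ belongs to $T$. By (2), $\int g\,d\mathcal N(\mu,v+v_0)=e^{it\mu-vt^2/2}$ for all $\mu$. Normal convolution is injective on $L^\infty$, so $g(y)=e^{ity+v_0t^2/2}$ almost everywhere. Therefore $e^{v_0t^2/2}\le\sup|\psi_t|$, which forces $v_0=0$. ■

### 4.2. Uniform almost complete convergence and its optimality

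Let $\mathcal P$ be the set of all triples $(\mathcal L(X),m,T)$ satisfying (A3)–(A5). Put
$$K_N=\min\Big\{(\log N)^{A/\gamma},\ \frac{\log N}{\log\log N}\Big\},\qquad\epsilon_N=\frac{\Lambda(\sqrt{K_N})}{K_N}.$$
Multiplying $K_N$ by a constant does not change the order of $\epsilon_N$.

**Theorem 4.4.**

For all large $N$, uniformly over $\mathcal P$,
$$\mathbb P\Big(\sup_{x\in S_{\mathcal F}}|\widehat m(x)-m(x)|>C\epsilon_N\Big)\le N^{-2}.$$
In particular,
$$\sup_{x\in S_{\mathcal F}}\sup_{y\in\mathbb R}|\widehat F^x(y)-F^x(y)|=O_{\rm a.co.}(\epsilon_N).$$

**Proof:**

We use Lemmas 4.2 and 4.4 below. The true pair $(m,T)$, with $\lambda_j=\mathcal L(m(X)\,|\,X\in B(\xi_j,h))$, is a candidate. On the event of Lemma 4.2, the true and fitted mixtures are therefore within $CN^{-1/8}$ of each other, for every $j$.

Each $x\in S_{\mathcal F}$ is within $2h$ of some $\xi_j$. The true and fitted mixing measures at that $\xi_j$ are supported within $3Lh^A$ of $m(x)$ and $\widehat m(x)$, respectively. For $K=cK_N$ with $c$ small, we have $3Lh^A\le1/K$ and $CN^{-1/8}\le K^{-K}$. Lemma 4.4 gives the result. ■

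**Auxiliary results**

**Lemma 4.2.**

Assume (A3), (A4) and the moment bound in (A5), and let $\lambda_j$ be the true mixing measures just defined. For large $N$, with probability at least $1-N^{-2}$,
$$\max_j\beta\Big(\widehat P_j,\int p\,d\lambda_j\Big)\le CN^{-1/8}.$$

**Proof:**

The balls $B(\xi_j,h)$ are disjoint and have probability at least $N^{-1/2}$, so $D\le\sqrt N$. By Chernoff's bound, a given ball contains $n\ge\sqrt N/2$ observations, except with probability $e^{-\sqrt N/8}$. Given their indices, the corresponding surrogates are independent with law $\int p\,d\lambda_j$, whose first absolute moment is at most $C$.

Make each test function constant beyond $\pm U$ and integrate by parts. This bounds the expected distance by $Un^{-1/2}+C/U$, which is $Cn^{-1/4}$ for $U=n^{1/4}$. By the bounded differences inequality, the distance exceeds its mean by $n^{-1/4}$ with probability at most $e^{-\sqrt n/2}$. A union bound finishes the proof. ■

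**Lemma 4.3.**

Let $0<b<a$, and let $P$ be a polynomial with $|P(z)|\le Me^{b|z|^2}$ on $\mathbb C$. Then $P(\nu)e^{-a\nu^2}=\int e^{it\nu}\omega(t)\,dt$, where
$$|\omega(t)|\le M(a-b)^{-1/2}e^{-t^2/(4(a+b))}.$$

**Proof:**

At $z=x+iy$ we have $|P(z)e^{-az^2}|\le Me^{-(a-b)x^2+(a+b)y^2}$. Move the Fourier inversion integral to the line $y=-t/(2(a+b))$. ■

The next lemma is the main step. Local averaging blurs $m$ at a scale that is only logarithmically small, but sign changes survive this blurring.

**Lemma 4.4.**

Let $(m,T)$ and $(m^*,T^*)$ satisfy (A4) and (A5), and let $K$ be large. Suppose that for each $x\in S_{\mathcal F}$ there are probability measures $\lambda_x$ and $\lambda_x^*$, supported within $1/K$ of $m(x)$ and $m^*(x)$, such that
$$\beta\Big(\int p\,d\lambda_x,\int p^*d\lambda^*_x\Big)\le K^{-K}.$$
Then $\sup_{S_{\mathcal F}}|m-m^*|\le C\Lambda(\sqrt K)/K$.

**Proof:**

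For $f(\nu)=\int e^{it\nu}\omega(dt)$, put
$$[f]=L\int e^{t^2/2+\Lambda(|t|)}|\omega|(dt),\qquad G(z)=\int e^{t^2/2}\Big(\int\psi_t^*\,dp(z)\Big)\omega(dt).$$
If $[f]<\infty$, then $G$ is entire. Since $\int\psi_t^*dp^*(\nu)=e^{it\nu-t^2/2}$,
$$|G(z)|\le[f]\,e^{(\operatorname{Im}z)^2/2},\qquad\Big|\int G\,d\lambda_x-\int f\,d\lambda_x^*\Big|\le[f]\,K^{-K}.\tag{3}$$
When $f$ is real, we replace $G$ by $\frac12(G(z)+\overline{G(\bar z)})$, which is real on $\mathbb R$ and still satisfies (3).

*Step 1: a smooth link between $m$ and $m^*$.* The set $I=m(S_{\mathcal F})$ is a compact interval containing $[0,1/L]$. Take $f(\nu)=e^{i\nu/L}$. By (3) and Cauchy's estimates, the first two derivatives of $G$ are bounded on $\mathbb R$, and $G(m(x))=e^{im^*(x)/L}+O(1/K)$. So $\theta=L\arg G$ has bounded first and second derivatives on $I$, and
$$m^*=\theta(m)+O(1/K)\quad\text{on }S_{\mathcal F}.\tag{4}$$

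Exchanging the two pairs gives $|m(x)-m(x')|\le C|m^*(x)-m^*(x')|+C/K$. Hence $|\theta(\mu)-\theta(\mu')|\ge c|\mu-\mu'|-C/K$ on $I$. Taylor's formula with $|\mu-\mu'|=K^{-1/2}$ gives $|\theta'|\ge c$. The conditions at $x_0$ and $x_1$ fix the sign, so $c\le\theta'\le C$.

*Step 2: a test function with many zeros.* Let $J\subset I$ be an interval of length $\ell=1/(7L)$, and let $\mu^\circ\in I$ be at distance at least $\ell$ from $J$. Divide $J$ into equal parts by points $\mu_0<\dots<\mu_k$. Put $\nu_i=\theta(\mu_i)$ and $\nu^\circ=\theta(\mu^\circ)$.

By (4), each of the pairs $(\mu_i,\nu_i)$ and $(\mu^\circ,\nu^\circ)$ has measures $\lambda_x,\lambda_x^*$ supported within $C_0/K$ of its two coordinates, where $C_0\ge1$. Take $k=\lfloor c_1K\rfloor$, with $c_1\le1/3$ so small that all gaps of both sequences are at least $4C_0/K$. These gaps are also $O(1/k)$.

Put $\kappa=\Lambda(\sqrt k)/k$. Then $\kappa\le\Lambda(1)$, $\kappa k\ge\log k$ and $\Lambda(t)\le\kappa(k+t^2)$. Let $\zeta_i=(\nu_{i-1}+\nu_i)/2$, with mean $\bar\zeta$, and define
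$$f(\nu)=e^{-a(\nu-\bar\zeta)^2}\prod_{i=1}^k(\nu-\zeta_i),\qquad a=\frac1{4+16\kappa},\qquad b=\frac1{4+20\kappa}.$$
The arithmetic–geometric mean inequality gives
$$\prod_i|z+\bar\zeta-\zeta_i|\le(|z|^2+C)^{k/2}\le C\Big(\frac{2k}e\Big)^{k/2}(1+5\kappa)^{k/2}e^{b|z|^2}.$$
We have $a-b\ge c\kappa$ and $1/(4(a+b))\ge\frac12+2\kappa$. Lemma 4.3, after a translation, yields
$$[f]\le(2k/e)^{k/2}e^{C\kappa k}.\tag{5}$$
In particular $[f]\le K^k$, so the error in (3) is at most $K^{-2k}$.

*Step 3: counting zeros.* Within $C_0/K$ of $\nu_i$, the function $f$ has sign $(-1)^{k-i}$ and modulus at least $cK^{-k}$. By (3), $G$ takes the same sign somewhere within $C_0/K$ of $\mu_i$. So $G$ has distinct real zeros $z_i=\mu_i+O(1/k)$, $1\le i\le k$. Let $\bar z$ be their mean. The function
$$E(z)=\frac{G(\bar z+z)\,e^{z^2/4}}{\prod_i(z+\bar z-z_i)}$$
is entire.

On the circle $|z|^2=2k$, (3) and (5) bound the numerator by $[f]e^{|z|^2/4}\le(2k)^{k/2}e^{C\kappa k}$. The denominator has modulus at least $c(2k)^{k/2}$ there, because $\sum(z_i-\bar z)=0$ and $|\log(1-w)+w|\le|w|^2$ for $|w|\le1/2$. The maximum principle gives
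$$|G(\mu)|\le e^{C\kappa k}\prod_i|\mu-z_i|\qquad(|\mu|\le L+1).$$

Now apply (3) at $(\mu^\circ,\nu^\circ)$. Near $\nu^\circ$, $f$ has constant sign and modulus at least $c^k$, so the error in (3) is negligible. All factors in both products are bounded away from zero, and changing each by $O(1/k)$ changes the product by a bounded factor. We obtain
$$\prod_i|\nu^\circ-\nu_i|\le e^{C\kappa k}\prod_i|\mu^\circ-\mu_i|.$$
The properties of the two sequences used here are symmetric, so the same bound holds with the specifications exchanged. Thus
$$\Big|\frac1k\sum_{i=1}^k\log\frac{\theta(\mu^\circ)-\theta(\mu_i)}{\mu^\circ-\mu_i}\Big|\le C\kappa.\tag{6}$$

*Step 4: conclusion.* Let $u(\mu)=\theta(\mu)-\mu$ attain its maximum and minimum on $I$ at $\mu^+$ and $\mu^-$. One of the seven equal subintervals of $[0,1/L]$ is at distance at least $\ell$ from both points. Take it as $J$.

For each choice $\mu^\circ=\mu^\pm$, the terms in (6) share one sign and have modulus at least $c|u(\mu^\pm)-u(\mu_i)|$. Adding the two resulting bounds gives $u(\mu^+)-u(\mu^-)\le C\kappa$. Since $u(0)=O(1/K)$ and $\kappa\le C\Lambda(\sqrt K)/K$, the lemma follows from (4). ■

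We now show that the rate is optimal.

**Theorem 4.5.**

Suppose that some law $Q$ on $\mathcal F$ satisfies (A3) with a constant $L_0$, and that $L$ is large enough in terms of $L_0$, $A$, $\gamma$ and $d(x_0,x_1)$. Then
$$\inf_{\check F}\ \sup_{\mathcal P}\ \mathbb E\sup_{x\in S_{\mathcal F}}\sup_{y\in\mathbb R}|\check F^x(y)-F^x(y)|\asymp\epsilon_N,$$
where the infimum is over all estimators. If $\gamma\le A$, the same holds with the law of $X$ fixed at any law satisfying (A3).

**Proof:**

The upper bound is Theorem 4.4. For the lower bound, let $K$ be a large integer, and put
$$R=16\sqrt K,\qquad\sigma^2=\frac{\Lambda(2R)}{16\Lambda(1)R^2}\le\frac14,\qquad a=\sqrt{1+\sigma^2}.$$
Then $a-1\ge c\Lambda(\sqrt K)/K$. We construct kernels $T,T^*$ satisfying (A5) such that
$$\|p(\mu)-p^*(a\mu)\|_{TV}\le K^{-K/2}\ \text{ on }[0,1],\qquad p(l/K)=p^*(al/K)\ \text{ for }l=0,\dots,K.\tag{7}$$

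*Step 1: nearly invisible oscillations.* For an integer $j\ge R$, let $P_j$ be the polynomial of degree at most $K$ interpolating $e^{ijz-j^2/2+z^2/5}$ at the nodes $al/(\sqrt2K)\in[0,1]$, $l=0,\dots,K$. Use Newton's formula, and bound the divided differences by Cauchy's integral on $|z|=2\sqrt K$. This gives
$$|P_j(z)|\le2e^{2j\sqrt K-j^2/2+4K/5}\sum_{l=0}^K\Big(\frac{|z|+1}{\sqrt K}\Big)^l\le e^{-j^2/3}e^{|z|^2/10}.$$
Here we bounded the sum by $e^{\sqrt K(|z|+1)}$ and used $\sqrt K|z|\le|z|^2/10+5K/2$.

By Lemma 4.3, $P_j(\nu)e^{-\nu^2/5}=\int e^{is\nu-s^2/2}\omega_j(s)\,ds$, with $|\omega_j(s)|\le4e^{-(j^2+s^2)/3}$. Define
$$g_j(y)=e^{ijy}-\int e^{isy}\omega_j(s)\,ds.$$
Then $|g_j|\le2$, and
$$\int g_j\,d\mathcal N(z,1)=e^{ijz-j^2/2}-P_j(z)e^{-z^2/5}.$$
This function vanishes at the nodes and has modulus at most one on $|z|=2\sqrt K$. Dividing out its zeros shows that its modulus on $[0,1]$ is at most $(2\sqrt K-1)^{-K-1}\le K^{-K/2}$. For $0\le j<R$, put $g_j=0$.

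*Step 2: the kernels.* Each kernel reports a triple $(U,J,\iota)$, with $U$ real and $\iota\in\{\pm1,\pm i\}$. Independently of the response and of each other, draw $Z\sim\mathcal N(0,1)$ and an integer $J\ge0$ with probabilities $w_j\propto(1+j)^{-4}$.

- Under $T$, let $U=aY$ if $J=0$, and $U=aY+\sqrt{2-a^2}\,Z$ otherwise. Let $\iota$ be independent and uniform.
- Under $T^*$, let $U=Y^*+\sigma Z$ if $J=0$, and $U=Y^*+Z$ otherwise. With $V=(Y^*-Z)/\sqrt2$, draw $\iota$ with probabilities $\frac14\big(1+\frac12\operatorname{Re}(\bar\iota\,g_J(V))\big)$.

If $Y\sim\mathcal N(\mu,1)$ and $Y^*\sim\mathcal N(a\mu,1)$, then $(U,J)$ has the same law in both cases. Given $J\ge1$, $V$ is independent of $U$ and has law $\mathcal N(a\mu/\sqrt2,1)$. Step 1 now gives (7).

To obtain a scalar surrogate, put $\widetilde Y=2n(\lfloor U\rfloor,J,\iota)+U-\lfloor U\rfloor$, where $n$ is an injection into $\mathbb N$ with $n(u,j,\iota)\le C(1+|u|+j)^2$. The moment bound in (A5) holds. A function of the triple that is bounded by $M$ and $M$-Lipschitz in $U$ becomes a function of $\widetilde Y$ of norm at most $2M$, after linear interpolation across the gaps.

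*Step 3: verification of (1).* For $T$, use $\mathbf 1_{J=0}\,e^{itU/a}/w_0$. For $T^*$, the function
$$\psi_t^0=\mathbf 1_{J=0}\,e^{itU+\sigma^2t^2/2}/w_0$$
has conditional mean $e^{itY^*}$ for every $t$. For $|t|\le2R$ we have $\sigma^2t^2\le\Lambda(|t|)$, so its norm is at most $Ce^{\Lambda(|t|)}$.

For $t>2R$, let $j$ be an integer nearest to $t/\sqrt2$, and put $\tau=t-j/\sqrt2$. We have $\mathbb E[\iota\,|\,Y^*,Z,J]=g_J(V)/4$ and
$$\mathbb E[e^{i\tau U+isV}\,|\,Y^*=y,J=j]=e^{i(\tau+s/\sqrt2)y-(\tau-s/\sqrt2)^2/2}.$$
Therefore
$$\psi_t^*=e^{(t-\sqrt2j)^2/2}\Big\{\frac{4\iota\,e^{i\tau U}\mathbf 1_{J=j}}{w_j}+\int\omega_j(s)\,e^{-(\tau-s/\sqrt2)^2/2}\,\psi^0_{\tau+s/\sqrt2}\,ds\Big\}$$
has conditional mean $e^{itY^*}$. The prefactor is bounded, and the first term has norm $O(t^5)$. Since $0\le\tau\le j$, the integral has norm at most
$$C\int(1+j+|s|)\,e^{(\sigma^2-1/3)(j^2+s^2)}ds\le C.$$
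For $t<-2R$, take conjugates. The constants in this step are absolute, so both kernels satisfy (A5) for large $L$.

*Step 4: testing.* We compare $(m,T)$ with $(am,T^*)$, where $0\le m\le1$ and $m(x_1)=1$. Their *cond-cdfs* at $x_1$ differ by at least $c\Lambda(\sqrt K)/K$. By Le Cam's two-point inequality, this order bounds the minimax risk from below whenever the laws of the two samples are within $1/N$ in total variation.

First take $m=m_0:=\min\{1,d(\cdot,x_0)/d(x_1,x_0)\}$ and $K=\lceil5\log N/\log\log N\rceil$. Then $K^{-K/2}\le N^{-2}$, and the first part of (7) applies for every law of $X$. This settles the case $\gamma\le A$.

If $\gamma>A$, put $\delta=(\log N)^{-1/\gamma}$ and $K=\lceil\delta^{-A}\rceil$. Let $S_\delta\subset S_{\mathcal F}$ be a maximal set containing $x_0,x_1$ with mutual distances greater than $\delta$. Let $Q_\delta$ be the image of $Q$ under a nearest-point map to $S_\delta$, and give $X$ the law $(1-N^{-2})Q_\delta+N^{-2}Q$. For $x\in S_{\mathcal F}$ and $r\ge2\delta$, we have $Q_\delta(B(x,r))\ge Q(B(x,r/4))$. For $r<2\delta$, we have $N^{-2}\ge\exp(-2^{1+\gamma}r^{-\gamma})$. So (A3) holds.

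On $S_\delta$, round $m_0$ down to a multiple of $1/K$. This increases its Hölder constant by at most one. Extend the result to $\mathcal F$ with the same constant, by McShane's formula, and truncate it to $[0,1]$. Call this function $m$. Both $m$ and $am$ satisfy (A4). With probability at least $1-1/N$, every $X_i$ lies in $S_\delta$, where the two conditional laws coincide by the second part of (7). ■

**Corollary 4.1.**

Let $\Lambda(t)=s\log(1+t)$ with $s\ge5$, let $\gamma>A$, and let $L$ be large enough. Fix a law of $X$ satisfying (A3) and $\mathbb P(X\in B(x_1,r))\le\exp(-c_0r^{-\gamma})$ for some $c_0>0$ and all small $r$. Under (A4) and (A5),
$$\sup_{x\in S_{\mathcal F}}\sup_y|\widehat F^x(y)-F^x(y)|=O_{\rm a.co.}\big((\log N)^{-A/\gamma}\log\log N\big).$$
Every estimator that also observes $Y_1,\dots,Y_N$ has maximal risk at least of order $(\log N)^{-A/\gamma}$.

**Proof:**

The first claim is Theorem 4.4. The second is the usual small ball argument (compare Chagny and Roche (2014)). Take $r=(c_0/(2\log N))^{1/\gamma}$. The functions $m_0$ and $m_0+(r^A-d(\cdot,x_1)^A)_+$ differ by $r^A$ at $x_1$, and with probability at least $1-1/N$ they agree at every $X_i$. ■

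### 4.3. The consistency of the conditional quantile estimator

Under (A4), the conditional quantile of order $\alpha$ is $q_\alpha(x)=m(x)+\Phi^{-1}(\alpha)$. By Theorem 4.4, inverting $\widehat F^x$ gives the almost complete rate $\epsilon_N$, uniformly in $x\in S_{\mathcal F}$ and $\alpha\in(0,1)$. Ratios of quantile differences can be estimated with no bound on the ill-posedness.

**Theorem 4.6.**

Under (A2)–(A4), there is an estimator, using no knowledge of $T$, that converges almost surely and uniformly on $S_{\mathcal F}$ to
$$\overline m(x)=\frac{q_\alpha(x)-q_\alpha(x_0)}{q_\alpha(x_1)-q_\alpha(x_0)}=\frac{m(x)}{m(x_1)}.$$

**Proof:**

Replace $\widetilde Y$ by $\arctan\widetilde Y$. This preserves completeness and makes Lemma 4.2 applicable. List the functions $e^{its}/(1+|t|)$, $t\in\mathbb Q$, as $\chi_1,\chi_2,\dots$, and identify a measure with the sequence of its integrals against them. For a sequence $q$, put $|q|=\sup_l|q_l|/l$.

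Let $\mathcal Q$ be the set of curves with $|q_l(z)|\le e^{|z|^2/2}$ for all $l$. It contains $p$ and, by Montel's theorem, is compact under locally uniform convergence. The set $\mathcal H$ of functions on $S_{\mathcal F}$ obeying the conditions in (A4) is uniformly compact. For an integer $R$, define
$$J_R(q)=\min_{|z|,|w|\le R}\Big|\frac{q(z)-q(w)}{z-w}\Big|,$$
using the derivative on the diagonal. This functional is continuous on $\mathcal Q$, and $J_R(p)>0$ by completeness.

Let $(q_R,m_R)$ be a measurable maximizer of $J_R(q)$ over those $(q,m^*)\in\mathcal Q\times\mathcal H$ for which
$$\max_j|q(m^*(\xi_j))-\widehat P_j|\le h^{A/2}.$$
Use a fixed pair if there is none. By Lemma 4.2, almost surely $(p,m)$ is feasible for all large $N$.

For fixed $R$, every limit point $(q,m^*)$ as $N\to\infty$ therefore satisfies $J_R(q)>0$ and $q(m^*)=p(m)$ on $S_{\mathcal F}$. Lemma 4.1 gives $m=H(m^*)$, with $H$ injective on $|z|<R$ and $H(0)=0$. Koebe's distortion estimates (Duren (1983)) give $H(w)=H'(0)\,w\,(1+O(L/R))$ for $|w|\le L\le R/2$, with an absolute constant. Write $\overline m_R=m_R/m_R(x_1)$. There are thus $C_1$ and $R_0$, depending only on $L$, such that almost surely
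$$\limsup_N\|\overline m_R-\overline m\|_\infty\le C_1/R\qquad(R\ge R_0).$$

Let $\widehat R$ be the largest integer $R\in[R_0,N]$ such that $\|\overline m_R-\overline m_{R'}\|_\infty\le3C_1/R'$ for all integers $R'\in[R_0,R]$. Each fixed $R\ge R_0$ eventually qualifies. Hence $\limsup_N\|\overline m_{\widehat R}-\overline m\|_\infty\le4C_1/R$ for every such $R$, and $\overline m_{\widehat R}$ is consistent. ■

## 5. Examples

**Covariates.** Brownian motion with the supremum norm satisfies the design conditions of Corollary 4.1 with $\gamma=2$, when $S_{\mathcal F}$ is a Cameron–Martin ball. Covariates with polynomial small ball probabilities satisfy (A3) for every $\gamma$, and then $K_N=\log N/\log\log N$.

**Distorted additive errors.** Let $\widetilde Y=g_1(g_0(Y)+e)$, where $g_0,g_1$ are Borel injections and $e$ is independent noise with nonvanishing characteristic function $\varphi_e$. This surrogate is complete. If $g_0$ is the identity, $g_1$ is bi-Lipschitz and $\mathbb E|e|<\infty$, one may take $\psi_t=e^{itg_1^{-1}}/\varphi_e(t)$. A bound $|\varphi_e(t)|\ge ce^{-C|t|^s}$ with $0<s<2$ then gives $\epsilon_N\asymp K_N^{s/2-1}$.

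The mechanism simulated by Metmous et al. (2021) has normal $e$. It is complete, so Theorems 4.1 and 4.6 cover it. However, the constant $v_0$ of Theorem 4.3 remains undetermined.

**Response-dependent bias and variance.** Start a diffusion at $Y$, with unknown bounded Lipschitz drift $b$ and volatility $\sigma$. Let $\widetilde Y$ be its position at an independent standard exponential time. By Itô's formula,
$$\psi_t(s)=\big(1-itb(s)+\tfrac12t^2\sigma^2(s)\big)e^{its}$$
satisfies (1) with $\Lambda(t)=5\log(1+t)$. This is the case of Corollary 4.1.

**Three categories.** A surrogate with finitely many values is never complete. But if $m(X)$ has no atoms, the proof of Theorem 4.1 only needs both curves to be simple. Indeed, $p(m)=p(H(m^*))$ then forces $m=H(m^*)$ outside a countable set of values of $m$.

Simplicity is generic with three categories. Assume (A1), let the first two categories have probabilities $g_1(y)$ and $g_2(y)$, and suppose that $p_1(z)=\int g_1\,dP_z$ is nonconstant. The set $\{p_1(z)=p_1(z')\}$ has countably many irreducible components. On each one other than the diagonal, choose a point with $z_l\ne z_l'$. If $\int g_2\,d(P_{z_l}-P_{z'_l})\ne0$ for all $l$, then $p$ is simple. This excludes only a countable union of proper closed subspaces of bounded functions $g_2$.

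## 6. Conclusion

In the homoscedastic normal regression model with a complete surrogate and a non-discrete regression function, a validation sample is needed to identify at most three constants of the *cond-cdf*: an origin, a signed unit and a variance. The last is not needed when the surrogate is less ill-posed than normal deconvolution. Under the conditions of Corollary 4.1, the surrogates alone nearly attain the complete-data rate in standard units.

The identification depends on the smoothness of the error law, as Theorem 4.2 shows, and our rates are proved only for homoscedastic normal errors. The estimators use the constants of the model, and we make no claim about their computational cost. For $\gamma>A$, the lower bound of Theorem 4.5 uses a least favourable law of $X$. Whether the factor $\log\log N$ is necessary for Brownian motion itself remains open.
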